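\documentclass[10pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fine}{~~\rule{1mm}{2mm}\par\medskip}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\title{The value function at a single time and the identification of the memory kernel of a linear Volterra integrodifferential equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf \underline{Abstract}:} We consider the quadratic regulator problem on $[0,T]$ for a Volterra integrodifferential equation in $\R^n$, with a continuous memory kernel and a positive definite weight on the state. We ask whether the solution of the Riccati equation at one time $\tau\in(0,T)$ identifies the kernel on $[0,T]$. It does when the translates of the kernel satisfy a completeness condition. For a residual set of kernels this holds at every $\tau$, and the weights of the cost are identified too. For arbitrary kernels, when the other data are known and there is no final cost, the time $T/2$ is a threshold. If $\tau\geq T/2$ the ambiguity reduces to one constant orthogonal matrix: in the scalar case at most two kernels have a given value function, and two can occur. For every $\tau<T/2$ there is a continuum of scalar kernels with the same value function at time $\tau$.

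\section{Introduction}

The Riccati equation leads from the data of a quadratic regulator problem to its solution. The opposite direction has been studied since Kalman~\cite{Kalman} asked which feedbacks are optimal for a given system. Recent work treats the system as unknown too. For example, \cite{YuNi} recovers a memoryless system and its cost from optimal trajectories on a finite horizon, by using the variation in time of the optimal gain.

For systems with persistent memory, the optimal control was synthesized in~\cite{PY} by means of a Fredholm equation. A Riccati differential equation was found by Pandolfi~\cite{P}, in a state space which grows with time. Acquistapace and Bucci extended this equation to Hilbert spaces and proved uniqueness of its solution~\cite{AB}; see~\cite{AB2} for memory in the input and~\cite{Ptrack} for tracking. In all these papers the kernel is given. Kernels are usually identified from measurements of the solutions (see~\cite{Pbook}), and we know of no result on their identification from the Riccati equation. This is the problem studied here.

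As in~\cite{P}, the state at time $\tau\in(0,T)$ is a pair $X=(\hat x,x_\tau(\cdot))$ in $M^2_\tau=\R^n\times L^2(0,\tau;\R^n)$, and for $t>\tau$ the system is
\begin{equation}\label{eq:system}
x'(t)=\int_\tau^t N(t-s)x(s)\dd s+\int_0^\tau N(t-s)x_\tau(s)\dd s+Bu(t)\,,\qquad x(\tau)=\hat x\,.
\end{equation}
The \emph{kernel} $N$ is a real continuous $n\times n$ matrix on $[0,T]$ and $B$ is any real $n\times m$ matrix. The value function is
\begin{equation}\label{eq:value}
W(\tau;X)=\min_{u\in L^2}\left\{\int_\tau^T\left[x^*Qx+|u|^2\right]\dd t+x^*(T)Q_0x(T)\right\}.
\end{equation}
\emph{We always assume $Q=Q^*>0$ and $Q_0=Q_0^*\geq0$.} The function $W(\tau;\cdot)$ is a continuous quadratic form on $M^2_\tau$. Its coefficients $P_0(\tau)$, $P_1(\tau,\cdot)$, $K(\tau,\cdot,\cdot)$ are the solution of the Riccati equation of~\cite{P}.

If these coefficients are known for every $\tau$, the equation of $P_1$ can be solved for $N$. At a single time the derivatives with respect to $\tau$ are not available, and yet~(\ref{eq:system}) involves $N$ on the whole of $[0,T]$. So we ask: \emph{does the value function at one time $\tau$ identify the kernel on $[0,T]$?} The answer has three parts.

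\begin{itemize}
\item Generically it does, however small $\tau$ is. For a residual set of kernels, $W(\tau;\cdot)$ identifies $N$, $BB^*$, $Q$ and $Q_0$ among all the problems of the form above (Theorem~\ref{T:generic}). Moreover, we characterize the kernels which are identified when $W(\tau;\cdot)$ is known only up to equivalence of quadratic forms (Theorem~\ref{T:complete}). The kernels $(1+t)^{-\alpha}A$, $\alpha>0$, are among them.
\item Let $Q_0=0$, let $B$ and $Q$ be known and let $\tau\geq T/2$. For \emph{every} kernel $N$, any kernel with the same value function is computed from $N$ and one constant matrix $O$ such that $O^*QO=Q$. If $n=1$ there are at most two kernels with a given value function (Theorem~\ref{T:half}).
\item The previous statement is sharp. When $B=Q=I$ and $Q_0=0$ the whole orthogonal group can occur, at any $\tau$. For every $\tau<T/2$, a continuum of scalar $C^\infty$ kernels can have the same value function (Theorem~\ref{T:sharp}).
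\end{itemize}

These facts are proved, in this order, in Sections~\ref{S:complete}, \ref{S:half} and~\ref{S:examples}. Some of the tools are classical. In Sect.~\ref{S:complete} an inequality between two Hankel forms is turned into an intertwining operator. This device is used for Hankel operators on the Hardy space in~\cite{Cowen}, and it rests on~\cite{Douglas}. The converse uses a variant of the interpolating function of Leont'ev~\cite{Leontev}. Sect.~\ref{S:half} exploits the low rank of the derivative of the value function with respect to the horizon, which is the idea behind the Chandrasekhar equations~\cite{Kailath}. The examples in Sect.~\ref{S:examples} are assembled from transfer matrices of a skew-selfadjoint Dirac system (see~\cite{FKRS}). What we need of these tools is proved below.

\section{The size of the value function, and the complete kernels}\label{S:complete}

The time $\tau$ is now fixed and $h=T-\tau$. We move the origin of time to $\tau$ and we read the past backward, $\psi(\sigma)=x_\tau(\tau-\sigma)$. So the state is $X=(\hat x,\psi)$, and~(\ref{eq:system}) becomes the following equation on $[0,h]$:
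\begin{equation}\label{eq:shifted}
x'=N*x+H\psi+Bu\,,\quad x(0)=\hat x\,,\qquad (H\psi)(t)=\int_0^\tau N(t+\sigma)\psi(\sigma)\dd\sigma\,,
\end{equation}
where $(N*x)(t)=\int_0^tN(t-s)x(s)\dd s$. We write $W(X)$ for $W(\tau;X)$. A tilde denotes the objects of a second problem with the same $n$, $T$ and $\tau$. The letter $C$ denotes positive constants which do not depend on $X$. The norm of $L^2(0,h)$ is $\|\cdot\|$, and for continuous $f$ we put
\[
\|f\|_0^2=\|f\|^2+f^*(h)Q_0f(h)\,,\qquad (\J f)(t)=\int_0^tf(s)\dd s\,.
\]

Let $F_X=\hat x+\J H\psi$. Integration of~(\ref{eq:shifted}) gives $x=F_X+\J(N*x)+\J Bu$, so that
\[
\sup_{[0,h]}|x-F_X|\leq C\left(\|x\|+\|u\|\right).
\]
Since $Q>0$, it follows that $\|F_X\|_0^2$ is at most $C$ times the cost of any control. If $u=0$, the Volterra equation gives $\|x\|\leq C\|F_X\|$, and then $\|x\|_0\leq C\|F_X\|_0$. Hence
\begin{equation}\label{eq:equiv}
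C^{-1}\|F_X\|_0^2\leq W(X)\leq C\|F_X\|_0^2\,.
\end{equation}

Let $S\subseteq\R^n$ be the span of the images of the matrices $N(t)$, $0\leq t\leq T$. The forcing terms $H\psi$ produced by the past take values in $S$.

\begin{Definition}
{\rm The kernel $N$ is \emph{complete at $\tau$} if the image of $H$ is dense in $C([0,h];S)$ for the norm $\|\cdot\|_0$. When $Q_0=0$ this is density in $L^2(0,h;S)$.\fine}
\end{Definition}

A linear functional which is continuous for $\|\cdot\|_0$ has the form $\ell(f)=\int_{[0,h]}\dd\nu^*(r)f(r)$, where $\nu$ is a vector measure. It vanishes on the image of $H$ if and only if
\begin{equation}\label{eq:annih}
\int_{[0,h]}\dd\nu^*(r)N(r+\sigma)=0\,,\qquad 0\leq\sigma\leq\tau\,.
\end{equation}
We put $\hat\nu(\mu)=\int e^{\mu r}\dd\nu(r)$. The real exponentials span a dense subspace of $C([0,h])$. So, by the Hahn--Banach theorem, \emph{$N$ fails to be complete exactly when some such functional satisfies~(\ref{eq:annih}) while, for some real $\mu$, the vector $\hat\nu(\mu)$ is not orthogonal to $S$.}

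\subsection{The identification of a complete kernel}

Let $N$ be complete at $\tau$ and let $\tilde W\leq CW$. We show that $\tilde N=N$. The matrices $\tilde B$, $\tilde Q$, $\tilde Q_0$ may differ from $B$, $Q$, $Q_0$.

We put $G=\tilde H-H$, so that $\tilde F_X-F_X=\J G\psi$. Using~(\ref{eq:equiv}) for both problems we get
\[
\|\J G\psi\|\leq C\|\hat x+\J H\psi\|_0\,.
\]
Therefore
\[
V(\hat x+\J H\psi)=\J G\psi\,,\qquad \hat x\in S\,,\quad\psi\in L^2(0,\tau;\R^n)\,,
\]
is a well defined linear operator, continuous from $\|\cdot\|_0$ to $\|\cdot\|$. It vanishes on the constants. The image of $H$ is dense in $L^2(0,h;S)$, so the domain of $V$ is uniformly dense in $C([0,h];S)$. We extend $V$ to this space by continuity, and we must prove that $V=0$.

Let $\psi\in C_c^\infty(0,\tau;\R^n)$ and $f=H\psi$. Then $f'=-H\psi'$ and $(G\psi)'=-G\psi'$. Since $f=f(0)-\J H\psi'$, we have $Vf=G\psi-(G\psi)(0)$, while $V\J f=\J G\psi$. Hence
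\[
(V\J f-\J Vf)(t)=t\,(G\psi)(0)\,.
\]
These functions $f$ are dense for $\|\cdot\|_0$, by completeness. The operator $V\J-\J V$ is continuous, and the functions $tv$, $v\in\R^n$, form a closed subspace of $L^2$. So there is a continuous linear map $c$, with values in $\R^n$, such that
\begin{equation}\label{eq:commut}
V\J f=\J Vf+t\,c(f)\qquad\mbox{for every } f\in C([0,h];S)\,.
\end{equation}

We complexify, we fix $v\in S$ and we consider $e_\lambda(t)=e^{\lambda t}v$. The function $w(\lambda)=c(e_\lambda)$ is entire. From $e_\lambda=v+\lambda\J e_\lambda$ and~(\ref{eq:commut}) we get $Ve_\lambda=\lambda\J Ve_\lambda+\lambda t\,w(\lambda)$, whose solution is
\begin{equation}\label{eq:Vexp}
(Ve_\lambda)(t)=\left(e^{\lambda t}-1\right)w(\lambda)\,.
\end{equation}
In order to estimate $w$, let $\rho=\|e^{\lambda t}\|$. We have $|e^{\lambda h}|^2=1+2\rho^2\,{\rm Re}\,\lambda$, hence
\[
|e^{\lambda h}|\leq1+\rho\sqrt{2|\lambda|}\,,\qquad
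\left|\int_0^he^{\lambda t}\dd t\right|\leq\frac{2+\rho\sqrt{2|\lambda|}}{|\lambda|}\,.
\]
The second inequality shows that $\|e^{\lambda t}-1\|^2\geq(\rho^2+h)/2$ when $|\lambda|$ is large. For these $\lambda$, continuity of $V$ and~(\ref{eq:Vexp}) give
\[
|w(\lambda)|\leq C\,\frac{\rho+|e^{\lambda h}|}{\sqrt{\rho^2+h}}\,.
\]
The right hand side is $O(|\lambda|^{1/2})$, so $w$ is constant by Liouville's theorem. It tends to zero when $\lambda\to-\infty$ on the real axis, so $w=0$. Thus $V$ vanishes on every $e_\lambda$, and $V=0$. This means $G=0$, that is $\tilde N(t+\sigma)=N(t+\sigma)$ for $t\in[0,h]$ and $\sigma\in[0,\tau]$, as wanted.

Now we prove a converse. Let $N$ not be complete, and let $\ell$, $\nu$, $\mu$ be as described after~(\ref{eq:annih}). For a continuous vector or matrix $f$, defined on $[0,h]$ or on $[0,T]$, we put
\[
(Rf)(t)=\int_{[0,h]}\dd\nu^*(r)\int_r^te^{\mu(t+r-s)}f(s)\dd s\,.
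\]
The row vector $\omega=RN$ is not identically zero on $[0,T]$, because $\omega'-\mu\omega=\hat\nu^*(\mu)N$. Let $t\in[0,h]$ and $\sigma\in[0,\tau]$. In the expression of $\omega(t+\sigma)$ we split the inner integral at $s=r+\sigma$:
\[
\omega(t+\sigma)=\int_0^\sigma e^{\mu(t+\sigma-s)}\left[\int_{[0,h]}\dd\nu^*(r)N(r+s)\right]\dd s+\left(RN(\cdot+\sigma)\right)(t)\,.
\]
The bracket is zero by~(\ref{eq:annih}). We use $H\psi=F_X'$ and we integrate by parts:
\[
\int_0^\tau\omega(t+\sigma)\psi(\sigma)\dd\sigma=(RF_X')(t)=\hat\nu^*(\mu)F_X(t)-e^{\mu t}\ell(F_X)+\mu(RF_X)(t)\,.
\]
The $L^2$ norm of the last expression is at most $C\|F_X\|_0$. So, if $v$ is a unit vector and $\tilde N=N+\eps v\omega$ with $\eps>0$, we have $\|\tilde F_X-F_X\|_0\leq C\eps\|F_X\|_0$. For small $\eps$, the forms $W$ and $\tilde W$ are equivalent by~(\ref{eq:equiv}). We have proved:

\begin{Theorem}\label{T:complete}
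Let $Q>0$, $Q_0\geq0$ and $\tau\in(0,T)$.
\begin{enumerate}
\item Let $N$ be complete at $\tau$. If a second problem, with a continuous kernel $\tilde N$ and any $\tilde B$, $\tilde Q>0$, $\tilde Q_0\geq0$, satisfies $\tilde W(\tau;\cdot)\leq CW(\tau;\cdot)$, then $\tilde N=N$ on $[0,T]$.
\item If $N$ is not complete at $\tau$, there is a continuous kernel $\tilde N\neq N$ such that, with the same $B$, $Q$ and $Q_0$, we have $C^{-1}W(\tau;\cdot)\leq\tilde W(\tau;\cdot)\leq CW(\tau;\cdot)$.
\end{enumerate}
\end{Theorem}

\subsection{The other data, and the generic kernel}

Let $N$ be complete at $\tau$, let $S=\R^n$ and let $\tilde W=W$. We know that $\tilde N=N$, and we identify the remaining data.

Let $Z'=N*Z$, $Z(0)=I$. The operator $Lf=Z*f$ is compact in $L^2(0,h;\R^n)$. It is injective, because $x=Lf$ solves $x'=N*x+f$. The solution of~(\ref{eq:shifted}) is $x=y+LBu$, where $y$ is the solution with $u=0$. The minimum of the cost of $(y+LBu,u)$ makes sense for every $y\in C([0,h];\R^n)$, and it is a continuous quadratic form $U(y)$ on this space.

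The functions $F_X$ are uniformly dense in $C([0,h];\R^n)$, hence so are the corresponding functions $y$. Therefore $\tilde U=U$. Let $\phi\in L^2(0,h;\R^n)$ and $c\in\R^n$. Taking $x$ and $u$ as independent variables, we compute
\begin{align*}
&\sup_y\left\{2\int_0^h\phi^*y\dd t+2c^*y(h)-U(y)\right\}\\
&\quad=\int_0^h\phi^*Q^{-1}\phi\dd t+\left\|B^*\left[L^*\phi+Z^*(h-\cdot)c\right]\right\|^2+\sup_{v\in\R^n}\left\{2c^*v-v^*Q_0v\right\}.
\end{align*}
With $c=0$ we get $Q^{-1}+LBB^*L^*=\tilde Q^{-1}+L\tilde B\tilde B^*L^*$. Multiplication by a nonzero matrix is not compact, so $\tilde Q=Q$. Then $\tilde B\tilde B^*=BB^*$, since $L$ is injective and $L^*$ has dense image. Finally, letting $c$ vary, we see that the convex functions $v^*Q_0v$ and $v^*\tilde Q_0v$ have the same Legendre transform. So $\tilde Q_0=Q_0$.

Next we show that the assumptions just used are generic. The uniform closure of the image of $H$ contains the translates $N(\cdot+\sigma)v$, with $0\leq\sigma\leq\tau$ and $v\in\R^n$. Let $j>1/T$ be an integer and let $\chi$ be an $\R^n$-valued polynomial with rational coefficients. We denote by $\mathcal{U}_{j,\chi}$ the set of the kernels for which the distance of $\chi$ from the span of the translates with $0\leq\sigma\leq1/j$ is less than $1/j$, in $C([0,T-1/j];\R^n)$.

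This set is open in $C([0,T];\R^{n\times n})$. It is dense, because it contains every matrix polynomial $N$ of degree $d\geq\deg\chi$ with invertible leading coefficient. Indeed, the span of the translates of such an $N$ has finite dimension, so it contains all the derivatives $N^{(i)}v$. These span the polynomials of degree at most $d$. If $N$ belongs to all the sets $\mathcal{U}_{j,\chi}$, the image of $H$ is uniformly dense in $C([0,h];\R^n)$ for every $\tau$. In conclusion:

\begin{Theorem}\label{T:generic}
Let $N$ be complete at $\tau$ and let $S=\R^n$. If a second problem has the same value function at time $\tau$ (with $Q,\tilde Q>0$ and $Q_0,\tilde Q_0\geq0$), then
\[
\tilde N=N\ \mbox{ on }[0,T]\,,\qquad \tilde B\tilde B^*=BB^*\,,\qquad\tilde Q=Q\,,\qquad\tilde Q_0=Q_0\,.
\]
The kernels which satisfy these assumptions for every $\tau\in(0,T)$ and every $Q_0\geq0$ form a residual subset of $C([0,T];\R^{n\times n})$.
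\end{Theorem}

\begin{Example}
{\rm Let $N(t)=A\int_{[0,\infty)} e^{-\mu t}\dd\kappa(\mu)$. Here $A$ is a constant matrix and $\kappa$ is a finite positive measure whose support has a finite accumulation point. If~(\ref{eq:annih}) holds then
\[
\int_{[0,\infty)} e^{-\mu\sigma}\hat\nu^*(-\mu)A\dd\kappa(\mu)=0
\]
for $\sigma\in[0,\tau]$, and by analyticity for every $\sigma>0$. By uniqueness of the Laplace transform, the entire function $\hat\nu^*(-\mu)A$ vanishes on the support of $\kappa$, hence everywhere. So $N$ is complete at every $\tau$. This covers $N(t)=(1+t)^{-\alpha}A$, $\alpha>0$.\fine}
\end{Example}

\section{Arbitrary kernels, and the Riccati equation at a frozen time}\label{S:half}

In this section $N$ is any continuous kernel. \emph{We assume $Q_0=0$, and we compare problems which differ only in the kernel.}

The optimal pair of~(\ref{eq:shifted}) is characterized by the usual system (see~\cite{P}):
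\begin{equation}\label{eq:optimality}
\begin{array}{ll}
x'=N*x+H\psi-BB^*p\,,& x(0)=\hat x\,,\\[1mm]
p'(t)=-Qx(t)-\int_t^hN^*(s-t)p(s)\dd s\,,\quad& p(h)=0\,,
\end{array}
\end{equation}
with $u=-B^*p$. We use the following integration by parts: if $y'=N*y+f$ and $q'(t)=-r(t)-\int_t^hN^*(s-t)q(s)\dd s$, then
\begin{equation}\label{eq:green}
q^*(h)y(h)-q^*(0)y(0)=\int_0^h\left[q^*f-r^*y\right]\dd t\,.
\end{equation}

Let $W(X,X_1)$ be the symmetric bilinear form of $W$. Let $y$ solve~(\ref{eq:shifted}) with the state $X_1=(\hat x_1,\psi_1)$ and with \emph{any} control $u_1$. Then
\begin{equation}\label{eq:bilinear}
W(X,X_1)=\int_0^h\left[x^*Qy+u^*u_1\right]\dd t=p^*(0)\hat x_1+\int_0^hp^*H\psi_1\dd t\,.
\end{equation}
In fact, the second equality is~(\ref{eq:green}) with $q=p$. It shows that the middle term does not depend on $u_1$, and the first equality is clear when $u_1$ is optimal.

We write $P_0$ for $P_0(\tau)$ and $P_1(\sigma)$ for $P_1(\tau,\tau-\sigma)$. By definition of these coefficients,
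\[
W(X,(\hat x_1,0))=\hat x_1^*\,\Pi X\,,\qquad \Pi X=P_0\hat x+\int_0^\tau P_1(\sigma)\psi(\sigma)\dd\sigma\,.
\]
We have $P_0>0$ by~(\ref{eq:equiv}), and~(\ref{eq:bilinear}) gives
\begin{equation}\label{eq:P}
\Pi X=p(0)\,;\qquad \hat x^*P_1(\sigma)=\int_0^hp^*(t)N(t+\sigma)\dd t\quad\mbox{when } X=(\hat x,0)\,.
\end{equation}

We need also the final value $\Gamma X=x(h)$ of the optimal trajectory. Let the $n\times n$ matrices $\Xi$ and $\Phi$ solve
\begin{equation}\label{eq:dual}
\begin{array}{ll}
\Xi'=N*\Xi-BB^*\Phi\,,&\Xi(0)=0\,,\\[1mm]
\Phi'(t)=-Q\Xi(t)-\int_t^hN^*(s-t)\Phi(s)\dd s\,,\quad&\Phi(h)=I\,.
\end{array}
\end{equation}
The $j$-th column of~(\ref{eq:dual}) is the optimality system of the problem with $X=0$, when the linear term $2x_j(h)$ is added to the cost. So there is a unique solution, of class $C^1$. \emph{It depends only on the restriction of $N$ to $[0,h]$.} Formula~(\ref{eq:green}) with $(q,y)=(p,\Xi)$ gives $\int_0^h[p^*BB^*\Phi+x^*Q\Xi]\dd t=0$. Then~(\ref{eq:green}) with $(q,y)=(\Phi,x)$ gives
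\begin{equation}\label{eq:Gamma}
\begin{array}{c}
\displaystyle\Gamma X=\Gamma_0\hat x+\int_0^\tau\Gamma_1(\sigma)\psi(\sigma)\dd\sigma\,,\\[3mm]
\displaystyle\Gamma_0=\Phi^*(0)\,,\qquad\Gamma_1(\sigma)=\int_0^h\Phi^*(t)N(t+\sigma)\dd t\,.
\end{array}
\end{equation}

Now we derive a version of the Riccati equation which contains no derivative with respect to $\tau$. It concerns the continuous quadratic form
\[
E(X)=(\Gamma X)^*Q\,\Gamma X-2(\Pi X)^*\int_0^\tau N(\sigma)\psi(\sigma)\dd\sigma\,.
\]
Let $\psi\in C^1([0,\tau];\R^n)$, with $\psi(0)=\hat x$ and $\psi(\tau)=0$. These states are dense in $M^2_\tau$. We have
\[
(H\psi)'=-N\hat x-H\psi'\,,\qquad (N*x)'=N\hat x+N*x'\,.
\]
So the derivative $x'$ of the optimal trajectory solves~(\ref{eq:shifted}), with the control $u'$ and the state
\[
X_1=(x'(0),-\psi')\,,\qquad x'(0)=\int_0^\tau N(\sigma)\psi(\sigma)\dd\sigma-BB^*\Pi X\,.
\]
With $y=x'$ and $u_1=u'$, the integrand in the middle of~(\ref{eq:bilinear}) is a derivative. Since $u(h)=0$, we get
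\begin{align*}
(\Gamma X)^*Q\,\Gamma X-\hat x^*Q\hat x-|B^*\Pi X|^2&=2W(X,X_1)\\
&=2(\Pi X)^*x'(0)-2W(X,(0,\psi'))\,,
\end{align*}
that is
\begin{equation}\label{eq:frozen}
E(X)=\hat x^*Q\hat x-|B^*\Pi X|^2-2W(X,(0,\psi'))\,.
\end{equation}
Hence $W$ determines both $\Pi$ and $E$.

Conversely, let $\tilde\Pi=\Pi$ and $\tilde E=E$. By the first equality, the bilinear form $\Delta=W-\tilde W$ depends only on the second components of the states. By~(\ref{eq:frozen}), $\Delta(\psi,\psi')=0$ for every $\psi\in C^1$ such that $\psi(\tau)=0$. We take $\psi\in C_c^\infty(0,\tau;\R^n)$, we extend it by zero, and for $s\geq0$ we put $\psi_s(\sigma)=\psi(\sigma+s)$, $\sigma\in[0,\tau]$. The derivative of $\Delta(\psi_s,\psi_s)$ with respect to $s$ is $2\Delta(\psi_s,\psi_s')=0$, and $\psi_\tau=0$. So $\Delta(\psi,\psi)=0$, and $\Delta=0$ by density. We state this criterion for later use.

\begin{Lemma}\label{L:criterion}
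Let $Q_0=0$ and let $B$, $Q$ be fixed. Two kernels have the same value function at time $\tau$ if and only if $\tilde\Pi=\Pi$ and $\tilde E=E$.
\end{Lemma}

\subsection{The reconstruction of the kernel}

Let $\tilde W=W$. First we recover $\tilde N$ on $[0,\tau]$. Since $P_0$ is invertible, $z=\Pi X$ and $\psi$ are coordinates in $M^2_\tau$, the same for the two problems. We introduce
\[
\eta(\sigma)=\Gamma_1(\sigma)-\Gamma_0P_0^{-1}P_1(\sigma)\,,
\]
so that $\Gamma X=\Gamma_0P_0^{-1}z+\int_0^\tau\eta\psi\dd\sigma$ and
\[
E(X)=\left|Q^{1/2}\Gamma_0P_0^{-1}z\right|^2-2z^*\int_0^\tau\left[N-P_0^{-1}\Gamma_0^*Q\eta\right]\psi\dd\sigma+\left|Q^{1/2}\int_0^\tau\eta\psi\dd\sigma\right|^2.
\]
The variables $z$ and $\psi$ are independent, so each of the three terms is the same for $N$ and for $\tilde N$. Two linear maps into a Euclidean space of finite dimension which define the same seminorm differ by an isometry of that space. So the first and the last terms give
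\begin{equation}\label{eq:O12}
\tilde\Gamma_0=O_1\Gamma_0\,,\qquad\tilde\eta(\sigma)=O_2\eta(\sigma)\,,\qquad O_i^*QO_i=Q\,,
\end{equation}
with constant matrices $O_i$. If $\Gamma_0$ is invertible then $O_1=\tilde\Gamma_0\Gamma_0^{-1}$. Otherwise we fix one admissible $O_1$ for each possible value of $\tilde\Gamma_0$, so that \emph{in any case $O_1$ is a function of $\tilde\Gamma_0$.} We put $O=O_1^{-1}O_2$. Since $O_1^*Q=QO_1^{-1}$, the middle term gives
\begin{equation}\label{eq:first}
\tilde N(\sigma)=N(\sigma)+P_0^{-1}\Gamma_0^*Q(O-I)\eta(\sigma)\,,\qquad0\leq\sigma\leq\tau\,.
\end{equation}

Up to now $\tau$ was arbitrary. Let $\tau\geq T/2$, that is $h\leq\tau$. Then~(\ref{eq:first}) gives $\tilde N$ on $[0,h]$, which is what we need in order to solve~(\ref{eq:dual}). So $O$ determines, one after the other,
\[
\tilde\Phi\,,\qquad\tilde\Gamma_0=\tilde\Phi^*(0)\,,\qquad O_1\,,\qquad\tilde\Gamma_1=O_1O\eta+\tilde\Gamma_0P_0^{-1}P_1\,.
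\]
By~(\ref{eq:Gamma}) we have $\tilde\Gamma_1(\sigma)=\int_\sigma^{\sigma+h}\tilde\Phi^*(s-\sigma)\tilde N(s)\dd s$. We differentiate and we use $\tilde\Phi(h)=I$. For $0\leq\sigma\leq\tau$ we find
\begin{equation}\label{eq:second}
\tilde N(h+\sigma)-\int_\sigma^{h+\sigma}\left[\tilde\Phi'(s-\sigma)\right]^*\tilde N(s)\dd s=\tilde\Gamma_1'(\sigma)+\tilde\Gamma_0\tilde N(\sigma)\,.
\end{equation}
The right hand side is known, and so is the part of the integral with $s\leq h$. Hence~(\ref{eq:second}) is a linear Volterra equation of the second kind, with a bounded kernel, for the restriction of $\tilde N$ to $[h,T]$. Its solution is unique. We sum up:

\begin{Theorem}\label{T:half}
Let $Q>0$ and $B$ be fixed, let $Q_0=0$ and let $N$ be any continuous kernel. To every continuous kernel $\tilde N$ with the same value function at time $\tau$ there corresponds a constant matrix $O$, with $O^*QO=Q$, such that~(\ref{eq:first}) holds.

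If $\tau\geq T/2$, then $N$ and $O$ determine $\tilde N$ on the whole of $[0,T]$, through~(\ref{eq:first}) and~(\ref{eq:second}). In particular, if $n=1$ and $\tau\geq T/2$, at most two continuous kernels have a given value function at time $\tau$.
\end{Theorem}

\begin{Remark}
{\rm Let the entries of $N$ be exponential polynomials. Then $H$ has finite rank, so $N$ is not complete unless it is zero. For these kernels \emph{the conclusions of Theorem~\ref{T:half} hold for every $\tau\in(0,T)$.} Indeed, let $\chi$ be a nonzero real polynomial with $\chi(\partial)N=0$. If $\psi=\chi(-\partial)\phi$ with $\phi\in C_c^\infty(0,\tau;\R^n)$, then $H\psi=0$. By~(\ref{eq:equiv}), $\tilde W=W$ implies $\tilde H\psi=0$. So $\chi(\partial)\tilde N=0$, in the sense of distributions, on every interval $(t,t+\tau)$ with $0\leq t\leq h$. Hence $\tilde N$ is analytic on $(0,T)$, and it is determined by~(\ref{eq:first}).\fine}
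\end{Remark}

\section{Different kernels with the same value function}\label{S:examples}

Here we show that neither the matrix $O$ nor the condition $\tau\geq T/2$ can be removed from Theorem~\ref{T:half}. We take $B=Q=I$ and $Q_0=0$. The idea is to prescribe a solution of~(\ref{eq:optimality}) and to compute the kernel from it.

We work with distributions on $\R$ whose support is bounded on the left, and \emph{a product of distributions is a convolution.} Functions on $[0,\infty)$ are extended by zero, and a prime on a function denotes its classical derivative on $[0,\infty)$. The unit mass at $\theta$ is $\delta_\theta$, $\delta=\delta_0$, and $\check f(t)=f(-t)$. Scalars are identified with multiples of $I$.

Let $y\in C^\infty([0,\infty))$ be real and zero on $[\eps,\infty)$. For $0\leq t\leq r$ we solve
\[
\beta(r,t)=y(t)-\int_t^ry(s)\alpha(s,s-t)\dd s\,,\qquad\alpha(r,t)=\int_t^ry(s)\beta(s,s-t)\dd s\,.
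\]
This system is of Volterra type in $r$. The successive approximations converge on bounded sets, together with all their derivatives. For $r\geq\eps$ the solution does not depend on $r$, and it vanishes when $t\geq\eps$. So, taking $r$ large, we obtain two functions $b(t)=\beta(r,t)$ and $p(t)=\alpha(r,t)$, smooth on $[0,\infty)$ and zero on $[\eps,\infty)$. We put $a=\delta-p$. We need three properties.

First, the functions
\[
\mathcal{A}(\lambda)=1-\int_0^re^{-\lambda t}\alpha(r,t)\dd t\,,\qquad\mathcal{B}(\lambda)=\int_0^re^{-\lambda t}\beta(r,t)\dd t
\]
satisfy
\[
\partial_r\mathcal{A}(\lambda)=-y(r)e^{-\lambda r}\mathcal{B}(-\lambda)\,,\qquad\partial_r\mathcal{B}(\lambda)=y(r)e^{-\lambda r}\mathcal{A}(-\lambda)\,.
\]
This is the Dirac system mentioned in the Introduction. It shows that $\mathcal{A}(\lambda)\mathcal{A}(-\lambda)+\mathcal{B}(\lambda)\mathcal{B}(-\lambda)$ does not depend on $r$. Its value at $r=0$ is $1$, so
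\begin{equation}\label{eq:unitary}
a\check a+b\check b=\delta\,.
\end{equation}
Second, we have $\alpha(r,r)=0$, $\beta(r,r)=y(r)$, $\beta(r,0)=y(0)$ and $(\partial_t\alpha)(r,r)=-y(r)y(0)$. Consequently
\begin{equation}\label{eq:initial}
b(0)=y(0)\,,\qquad p(0)=\int_0^\eps y^2\dd s\,,\qquad b'(0)=y'(0)-y(0)p(0)\,.
\end{equation}
Third, if $y=0$ on $[0,d]$ then $b=0$ on $[0,d]$. Indeed, by induction, all the approximations satisfy $\beta(r,t)=0$ for $t\leq d$ and $\alpha(r,t)=0$ for $r-t\leq d$.

We use this construction twice. A function $y_1$ with $y_1(0)=1$ and $y_1'(0)=0$ gives $b_1$, $p_1$, $a_1$. A function $y_2\in C_c^\infty(0,\eps)$ gives $b_2$, $p_2$, $a_2$, with $b_2\in C^\infty(\R)$. We can assume $b_2\neq0$, because $b_2=y_2+O(\sup|y_2|^3)$ when $y_2$ is small.

Let $\theta>\eps$ and let $O$ be an orthogonal matrix. From now on $a$, $b$ and $p$ denote
\begin{equation}\label{eq:compose}
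b=a_2b_1+\delta_\theta b_2\check a_1O\,,\qquad a=a_1a_2-\delta_\theta b_2\check b_1O\,,\qquad p=\delta-a\,.
\end{equation}
All the matrices below are polynomials in $O$, so they commute. From~(\ref{eq:unitary}) for $(a_1,b_1)$ we get
\begin{equation}\label{eq:identities}
a_1b-b_1a=\delta_\theta b_2O\,,\qquad\check a_1a+\check b_1b=a_2\,.
\end{equation}
When $O=I$ these equalities and~(\ref{eq:unitary}) for $(a_2,b_2)$ imply
\begin{equation}\label{eq:unitary2}
a\check a+b\check b=\check a_2(\check a_1a+\check b_1b)+\delta_{-\theta}\check b_2(a_1b-b_1a)=\delta\,.
\end{equation}

The terms of~(\ref{eq:compose}) which contain $O$ are smooth on $\R$, with support in $[\theta-\eps,\theta+\eps]$. Hence $b$ and $p$ are smooth on $[0,\infty)$ and supported in $[0,\theta+\eps]$. By~(\ref{eq:initial}),
\[
b(0)=I\,,\qquad b'(0)=-p_1(0)-p_2(0)=-p(0)\,.
\]
We define the kernel $N=N_{\theta,O}\in C^\infty([0,\infty))$ as the solution of the Volterra equation
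\[
N+N*b'=b''+p'\,.
\]
An integration gives $N*b=b'+p$, that is
\[
Db=a\,,\qquad\mbox{where } D=\delta'-N\,.
\]
The distribution $b^{-1}=\delta'(\delta+b')^{-1}$ is supported in $[0,\infty)$, and $D=ab^{-1}$. On $t<\theta-\eps$ we have $b=a_2b_1$ and $a=a_1a_2$. Since Volterra equations are causal,
\begin{equation}\label{eq:causal}
b^{-1}=(a_2b_1)^{-1}\quad\mbox{and}\quad D=a_1b_1^{-1}\qquad\mbox{on } t<\theta-\eps\,.
\end{equation}
\emph{The right hand sides depend neither on $\theta$ nor on $O$.}

It remains to compute $\Pi$ and $\Gamma$. Suppose that $x$ and $q$ are scalar functions, smooth on $[0,\infty)$ and with compact support in $[0,h)$, that $x(0)=1$, and that
\begin{equation}\label{eq:verify}
Dx=\delta-q-\delta_hg\,,\qquad D\check q=\check x-k\,,
\end{equation}
where $g$ and $k$ are supported in $[0,\infty)$. We restrict the first equality to $(0,h)$ and the second to $(-h,0)$:
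\[
x'=N*x-q\,,\qquad q'(t)=-x(t)-\int_t^hN(s-t)q(s)\dd s\,.
\]
Since $x$ and $q$ are scalar, these equalities hold also with $N^*$ in place of $N$. It follows that $(x(t)\hat x,q(t)\hat x)$ solves~(\ref{eq:optimality}) with $X=(\hat x,0)$, and that $\Xi(t)=-q(h-t)I$, $\Phi(t)=x(h-t)I$ solve~(\ref{eq:dual}). By~(\ref{eq:P}) and~(\ref{eq:Gamma}), for $0<\sigma<\tau$,
\[
P_0=q(0)I\,,\quad P_1(\sigma)=(N\check q)(\sigma)\,,\quad\Gamma_0=0\,,\quad\Gamma_1(\sigma)=(Nx)(h+\sigma)\,.
\]
We compare with~(\ref{eq:verify}), and we note that $\check q$ has the jump $-q(0)$ at the origin. We obtain
\begin{equation}\label{eq:read}
\Gamma_0=0\,,\qquad\Gamma_1=g\ \mbox{ on }(0,\tau)\,,\qquad P_0\delta+P_1=k\ \mbox{ on }(-\infty,\tau)\,.
\end{equation}
Now we choose the parameters in two ways.

\medskip
\emph{The first family.} Let $\tau<T/2$, that is $\tau<h$. We fix $\eps<(h-\tau)/2$ and $O=I$, and we let $\theta$ vary in the interval
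\[
\tau+\eps<\theta<h-\eps\,.
\]
We have $Db=\delta-p$ and, by~(\ref{eq:unitary2}), $D\check p=D-a\check ab^{-1}=D-b^{-1}+\check b$. So~(\ref{eq:verify}) holds with
\[
x=b\,,\qquad q=p\,,\qquad g=0\,,\qquad k=b^{-1}-D\,.
\]
By~(\ref{eq:causal}) and~(\ref{eq:read}), we have $\Gamma=0$, while $\Pi$ and the restriction of $N$ to $[0,\tau]$ do not depend on $\theta$. So $E$ does not depend on $\theta$ and, by Lemma~\ref{L:criterion}, neither does $W$.

The kernels are pairwise different on $[0,h]$. Indeed, the restriction of $N$ to $[0,h]$ determines the optimal trajectory $b=a_2b_1+\delta_\theta(b_2\check a_1)$. This trajectory determines $\theta$, because $b_2\check a_1$ has compact support and is not zero (its Laplace transform is the product of two nonzero entire functions). Finally, $\Gamma=0$ means that every optimal trajectory ends at the origin. So $W$ does not change if any final cost $Q_0\geq0$ is added.

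\medskip
\emph{The second family.} Let $\tau\in(0,T)$ be arbitrary. We fix $\eps<\min\{\tau,h/2\}$ and $\theta$ such that
\[
\max\{h,\tau+\eps\}<\theta<T-\eps\,,
\]
and we let $O$ vary. We multiply~(\ref{eq:identities}) by $b^{-1}$ and we see that~(\ref{eq:verify}) holds with
\[
x=b_1\,,\qquad q=p_1\,,\qquad g=\delta_{\theta-h}b_2b^{-1}O\,,\qquad k=a_2b^{-1}-D\,.
\]
By~(\ref{eq:causal}) and~(\ref{eq:read}), $\Pi$ and the restriction of $N$ to $[0,\tau]$ do not depend on $O$. Moreover $\Gamma_0=0$ and $\Gamma_1(\sigma)=g_0(\sigma)O$, where $g_0=\delta_{\theta-h}b_2(a_2b_1)^{-1}$ is a scalar function. Since $O$ is orthogonal, $E$ does not depend on $O$, and neither does $W$.

The function $g_0$ is not identically zero on $[0,\tau]$, because $a_2b_1g_0=\delta_{\theta-h}b_2$ is not zero and has support in $[0,\tau)$. So different matrices $O$ give different functions $\Gamma_1$, hence different kernels on $[0,T]$. This completes the proof of the last result.

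\begin{Theorem}\label{T:sharp}
Let $B=Q=I$ and $n\geq1$.
\begin{enumerate}
\item For every $\tau\in(0,T/2)$ there are pairwise different $C^\infty$ kernels on $[0,T]$, indexed by the points of an interval, which have the same value function at time $\tau$. They are scalar multiples of $I$, they coincide on $[0,\tau]$, and the same family serves for every $Q_0\geq0$.
\item Let $Q_0=0$. For every $\tau\in(0,T)$ there are pairwise different $C^\infty$ kernels on $[0,T]$, indexed by all the $n\times n$ orthogonal matrices, which have the same value function at time $\tau$.
\end{enumerate}
\end{Theorem}

\emph{Thus, when $n=1$, $B=Q=1$ and $Q_0=0$, the largest number of continuous kernels which share the value function at time $\tau$ is two if $\tau\geq T/2$, and it is infinite if $\tau<T/2$.}

\begin{Remark}
{\rm We end with some comments on the scope of the results.
\begin{itemize}
\item If $n=1$ and $B\neq0$, multiplication of the time by $\sqrt{QBB^*}$ and a rescaling of the control reduce the problem to $B=Q=1$, and $\tau/T$ does not change. So the last statement holds for every $B\neq0$ and $Q>0$.
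\item Theorem~\ref{T:half} is proved only for $Q_0=0$. With a final cost, the term $(\Gamma X)^*Q\,\Gamma X$ of $E$ is replaced by a form which in general is indefinite, and~(\ref{eq:O12}) does not follow.
\item Both families in this section have $\Gamma_0=0$. We do not know whether invertibility of $\Gamma_0$ implies uniqueness of the kernel when $\tau\geq T/2$.\fine
\end{itemize}}
\end{Remark}

\end{document}
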